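# CHOOSING THE CLUSTERS OF A COX MODEL WITH UNSPECIFIED BASELINE HAZARDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a separate Cox model is fitted in each cluster of a sample, the partial likelihoods of different partitions cannot be compared. We show that the recently proposed normalized partial log-likelihood does not remove this difficulty. Its limit penalizes clusters for their prognostic information, and no correction based on cluster sizes and event counts is consistent. We then solve the selection problem using only ranks, without smoothness assumptions on the baseline hazards or a model for censoring. A closed-form correction recovers the limiting full-likelihood comparison. Two exclusion procedures bound the probability of overestimating the number of clusters by a prescribed $\alpha$ in every finite sample. The resulting estimator separates clusters whose coefficients or cumulative baseline hazards differ at the parametric rate, matching a minimax lower bound. Asymptotically, it detects additional clusters once $n$ times the Kullback–Leibler distance exceeds $\log(1/\alpha)$, which no procedure can improve. It also attains the optimal trade-off between the exponents of overestimation and underestimation.

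*Key words and phrases:* Error exponent, exclusion procedure, model selection, partial likelihood, regression with unsupervised clustering, stratified Cox model.

## 1. Introduction

This paper concerns the choice of a partition for Cox regression, when subjects are grouped by their explanatory variables and each group has its own coefficients and baseline hazard. Subtypes found by clustering are often judged by how well they predict an outcome (Katahira, 2023). For parametric outcomes, AIC and BIC provide such a judgement. For the Cox (1972) model they do not, because changing the partition changes the risk sets.

Recently, Ueki (2026) studied this problem together with an exclusion procedure based on out-of-cluster prediction. Using the expansion of Li et al. (2017), he showed that the partial likelihood favors fine partitions, and proposed removing its divergent term. Sun and Tibshirani (2022) use a related normalization in cross-validation. These corrections fix the order of magnitude of the criterion. They leave open whether it ranks partitions correctly, and how much is lost by leaving the baseline hazards unspecified.

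Other information criteria for the Cox model keep the strata fixed (Volinsky and Raftery, 2000; Ozaki and Ninomiya, 2022). Corradin et al. (2022) choose strata through mixtures of parametric models. Checks of a given Cox model include those of Lin et al. (1993), Kraus (2007), and Battey and Reid (2026). We know of no earlier method for choosing the strata that has both a finite-sample error guarantee and an optimality property.

We first find the limit of the normalized partial likelihood and correct it. We then construct an estimator of the number of clusters with finite-sample control of overestimation, and prove that it is optimal in three senses: the minimax separation rate, the exact detection threshold, and the error exponent. The competitors may use the actual survival times. In these three senses, nothing is lost by using only ranks.

Several ingredients are borrowed. Excluding candidates by comparing predictions on the same subjects is the idea of Ueki (2026), and we take the smallest retained model as in Frick et al. (2014). Our correction uses the harmonic-number entropy estimator of Coron (1999); see also Ross (2014). The first exclusion procedure combines the pairwise comparisons of Gehan (1965) with the cumulative residuals of Lin et al. (1993). The second uses partial likelihood ratio martingales (ter Schure et al., 2024) and treats nuisance parameters in the spirit of Wasserman et al. (2020). Its optimality has precedents in simpler models: Hoeffding (1965) and Tusnády (1977) for goodness of fit, Hájek (1974) for uncensored ranks, Inglot and Ledwina (1996) for shrinking alternatives, and Merhav et al. (1989) for order estimation.

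## 2. Methods

### 2.1 Cox regression with unsupervised clustering

Subject $i$ has explanatory variables $X_i$, rescaled to lie in $[0,1]^p$, an event time $T_i\in(0,\infty]$, and a censoring time $V_i\in(0,\infty]$. We observe $X_i$, $Y_i=\min(T_i,V_i)$ and $\delta_i=1\{T_i\le V_i,\ T_i<\infty\}$. The following is assumed throughout.

**(C1)** Given $X_1,\dots,X_n$, the $2n$ times $T_i,V_i$ are independent, and no $T_i$ has an atom at a finite time.

**Candidate partitions:** Let $\mathcal L$ be a finite list of finite partitions of $[0,1]^p$. It may depend on the explanatory variables in any way, but not on the responses. The K-means partitions for $K=1,\dots,K_{\max}$ are one example. We identify a cluster with the subjects it contains and write $m$ for the number of distinct clusters in $\mathcal L$. For a partition $\mathfrak C$, let $|\mathfrak C|$ be its number of clusters and $C(x)$ the cluster containing $x$.

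**Regression model:** Fix a closed set $\mathcal B\subseteq\mathbb R^p$, possibly $\mathbb R^p$ itself. We call $\mathfrak C$ *correct* if each $C\in\mathfrak C$ has a coefficient $\beta_C\in\mathcal B$ and a continuous cumulative hazard $\Lambda_C$ such that
$$P(T_i>t\mid X_1,\dots,X_n)=\exp\{-e^{\beta_C^TX_i}\Lambda_C(t)\},\qquad i\in C.$$
For a function $h(x,t)$, the partial log-likelihood under $\mathfrak C$ is
$$\ell(h)=\sum_{i=1}^n\delta_i\Big[h(X_i,Y_i)-\log\sum_{j\in C(X_i),\,Y_j\ge Y_i}e^{h(X_j,Y_i)}\Big].$$
For $\beta=(\beta_C)\in\mathcal B^{|\mathfrak C|}$, put $h_\beta(x,t)=\beta_{C(x)}^Tx$, and let $\ell_c(\mathfrak C)=\sup_\beta\ell(h_\beta)$.

### 2.2 Criteria for comparing partitions

**Normalized partial log-likelihood:** If cluster $C$ has $n_C$ subjects and $d_C$ events, the proposal of Ueki (2026) is
$$\ell_{cc}(\mathfrak C)=\ell_c(\mathfrak C)+\sum_{C}d_C\log n_C .$$

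**Harmonic correction:** The quantity $\ell_c$ ignores how the events of different clusters interleave. Order all $d=\sum_Cd_C$ events in time. Let $z_j$ be the number of events strictly between the $j$th event and the next event in the same cluster. If there is no such event, put $z_j=d-j$. We define
$$\ell_H(\mathfrak C)=\ell_c(\mathfrak C)+d\log n-\sum_{j=1}^d\sum_{r=1}^{z_j}\frac1r .$$
This criterion has no tuning constant.

### 2.3 Exclusion of partitions

The procedures of Ueki (2026) remove partitions that are too fine, by comparing coefficients. Ours remove partitions that are too coarse, and respond to baseline hazards as well. Fix $\alpha\in(0,1/4]$.

**Exclusion procedure 1:** Within a correct cluster, the coefficient predicts which of two subjects fails first. For $b\in\mathcal B$, put $w_i=e^{b^TX_i}$ and define
$$\xi_{ij}(b,t)=\frac{w_j\delta_i1\{Y_i\le\min(t,Y_j)\}-w_i\delta_j1\{Y_j\le\min(t,Y_i)\}}{w_i+w_j}.$$
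The *pieces* of a cluster $C$ are its nonempty intersections with the clusters in $\mathcal L$. To $C$ we attach the statistics
$$Z(b,t)=\frac{\sum_{i\in G,\,j\in G'}\xi_{ij}(b,t)}{\{|G||G'|(|G|+|G'|)\}^{1/2}}
\quad\text{and}\quad
Z(b,t)=\frac{\sum_{i<j\in G}(X_{il}-X_{jl})\xi_{ij}(b,t)}{|G|^{3/2}},\tag{2.1}$$
the first for each pair of disjoint pieces $G,G'$, and the second for each piece $G$ and $l\le p$. Over all clusters there are at most $N_0=m^2(m+p)$ statistics. Let
$$W(\mathfrak C)=\max_{C\in\mathfrak C}\ \inf_{b\in\mathcal B}\ \max_{Z\text{ attached to }C}\ \sup_t|Z(b,t)|.\tag{2.2}$$
We exclude $\mathfrak C$ if $2W(\mathfrak C)^2>\log(4N_0/\alpha)$.

**Exclusion procedure 2:** This procedure compares the fit with perturbed fits on the same risk sets. Let $\Pi$ be the law of the random function $g$ generated as follows.

1. Draw a partition $\mathfrak D$. With probability $1/2$ it is uniform on $\mathcal L$. With probability $2^{-l-1}$ it consists of the dyadic cubes of side $2^{-l}$, for $l\ge1$.
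2. Draw $J\ge1$ with probability $2^{-J}$. Divide time into blocks according to the value of $j(t)=\min[J,\lceil J\{N(t-)+1\}/n\rceil]$, where $N(t-)$ counts all events before $t$.
3. On each product of a cell of the common refinement $\mathfrak C\wedge\mathfrak D$ with a time block, let $g$ be affine in $x$ and constant in $t$. Its coefficients are independent Cauchy variables with scale $n^{-1/2}$.

Define
$$\mathrm{BF}(\beta)=\int\exp\{\ell(h_\beta+g)-\ell(h_\beta)\}\,\Pi(dg),\qquad D(\mathfrak C)=\inf_\beta\log\mathrm{BF}(\beta).$$
We exclude $\mathfrak C$ if $D(\mathfrak C)>\log(2/\alpha)$.

**Selection:** Let $\widehat K$ be the smallest number of clusters among the candidates retained by both procedures. Let $\widehat{\mathfrak C}$ maximize $\ell_H$ among the retained candidates of that size. If none is retained, put $\widehat K=\infty$ and maximize $\ell_H$ over $\mathcal L$. All these quantities depend on the observed times only through their ranks.

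### 2.4 Theoretical study

Proofs are given in the Supplementary Appendix. The large-sample results use the following condition.

**(C2)** The subjects are independent and identically distributed, and $T$ has a measurable conditional hazard $\lambda(t\mid x)$. The list $\mathcal L$ is fixed, its clusters have positive probability, $\mathcal B$ is compact, and the distances (2.3) are finite.

The Kullback–Leibler distance from the law of $(X,Y,\delta)$ to the model with partition $\mathfrak C$ is
$$\kappa(\mathfrak C)=\inf_{\lambda'}E\int_0^Y\Big(\lambda\log\frac{\lambda}{\lambda'}-\lambda+\lambda'\Big)(t\mid X)\,dt,\tag{2.3}$$
where $\lambda'(t\mid x)=\lambda_{C(x)}(t)\exp(\beta_{C(x)}^Tx)$ and the baseline hazards are unrestricted. Let $f_C(t)dt=P(X\in C,Y\in dt,\delta=1)$ and $f=\sum_Cf_C$. Put
$$I(\mathfrak C)=\sum_C\int f_C(t)\log\frac{f_C(t)}{P(X\in C)f(t)}\,dt\ \ge0.$$
Without censoring, this is the mutual information between the cluster label and a finite event time.

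**Limits of the criteria:**

**Theorem 1.** *Under (C2), there is a constant $c_0$, common to all partitions, such that in probability*
$$n^{-1}\ell_{cc}(\mathfrak C)\to c_0-\kappa(\mathfrak C)-I(\mathfrak C),\qquad n^{-1}\ell_H(\mathfrak C)\to c_0-\kappa(\mathfrak C).$$

Thus $\ell_{cc}$ charges a penalty of order $n$ to clusters that differ in prognosis, whereas $\ell_H$ ranks partitions by their Kullback–Leibler distance.

**Finite-sample properties:** The next two theorems are conditional on the explanatory variables and do not assume (C2).

**Theorem 2.** *A correct candidate $\mathfrak C$ is excluded with probability at most $\alpha$. In particular, $P(\widehat K>|\mathfrak C|)\le\alpha$.*

Let $\Delta(\mathfrak C)$ be (2.2) with each $Z$ replaced by its expectation. It is the standardized error of the best coefficients in predicting the order of pairs. To express it through the parameters, we use one more condition.

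**(C3)** The list contains a correct partition $\mathfrak C_0$, with $K_0$ clusters. For some $B,\eta,\tau>0$, all $A\in\mathfrak C_0$ and all $i$, we have $|\beta_A|\le B$, $\Lambda_A(\tau)\ge\eta$ and $P(Y_i\ge\tau)\ge\eta$.

For two true clusters, put
$$\rho(A,A')=|\beta_A-\beta_{A'}|+\sup_{t\le\tau}|\Lambda_A(t)-\Lambda_{A'}(t)|.$$
Call a set of subjects *spread* if the empirical covariance matrix of its explanatory variables has all eigenvalues at least $\eta$. A candidate *merges $A$ and $A'$ at level $r$* if one of its clusters meets each of them in a spread set of at least $r$ subjects.

**Theorem 3.**

*(i) There is a universal constant $c$ such that, with probability at least $1-\alpha$, every candidate with $\Delta(\mathfrak C)^2\ge c\{p+\log(m/\alpha)\}$ is excluded.*

*(ii) Assume (C3). There is $c'=c'(p,B,\eta)$ such that, on the same event, every candidate that merges two true clusters at a level $r$ with*
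$$r\rho(A,A')^2\ge c'\log(m/\alpha)\tag{2.4}$$
*is excluded. If this covers all candidates with fewer than $K_0$ clusters, then $P(\widehat K=K_0)\ge1-2\alpha$. If it also covers the other candidates with $K_0$ clusters, then $P(\widehat{\mathfrak C}=\mathfrak C_0)\ge1-2\alpha$.*

*(iii) Suppose that $0\in\mathcal B$, $\eta\le e^{-2}$ and $0<\rho\le1$, and that the design consists of $2M$ disjoint spread sets of $r$ points each. There are a list with $m=3M$ and $M+1$ laws satisfying (C3) with the following properties. Under each law, every other candidate no larger than the true one merges, at level $r$, two true clusters at distance $\rho$. A rule can find the true partition with probability at least $1-\alpha$ under all these laws only if $r\rho^2\ge\frac12\log(M/\alpha)$.*

For fixed $p$, condition (2.4) is therefore optimal in $r$, $m$ and $\alpha$. The lower bound uses constant hazards, so arbitrary baselines cost only a constant factor.

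**Exact optimality:** For a candidate $\mathfrak C$, consider two situations under (C2).

**(F)** The law is fixed and $\kappa(\mathfrak C)>0$.

**(L)** The law of $(X,V)$ is fixed and
$$\lambda_n(t\mid x)=\lambda_{C(x)}(t)\exp\{h_{\beta_0}(x,t)+\theta_na(x,t)\},$$
where $\beta_0\in\mathcal B^{|\mathfrak C|}$, $a$ is bounded and measurable, $\theta_n\downarrow0$ and $n\theta_n^2\to\infty$. Under the limit law, no combination $u_0a(X,Y)+u_{C(X)}^TX$ with $(u_0,(u_C))\ne0$ equals a function of $(C(X),Y)$ almost surely on $\{\delta=1\}$.

Write $\kappa_n$ for the distance under the $n$th law.

**Theorem 4.** *In both situations, $D(\mathfrak C)/\{n\kappa_n(\mathfrak C)\}\to1$ in probability.*

**Corollary 1.** *Assume (C2) for a fixed law. Let $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$. With probability tending to one, $\widehat{\mathfrak C}$ minimizes $\kappa$ over $\mathcal L$ and, if the minimum is zero, has the fewest clusters among the minimizers.*

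Call any estimator $\widetilde K$ *valid at level $\alpha$* if $P(\widetilde K>|\mathfrak C|)\le\alpha$ whenever the subjects are identically distributed and the candidate $\mathfrak C$ is correct. By Theorem 2, $\widehat K$ is valid.

Fix an integer $k$, for example $K_0-1$, and put $\kappa^{(k)}=\min\{\kappa(\mathfrak C):\mathfrak C\in\mathcal L,\ |\mathfrak C|\le k\}$. If $P$ is the law of $(X,Y,\delta)$, every law $Q\ll P$ can also be generated by conditionally independent times, with $T$ having a hazard (Tsiatis, 1975). Hence $\kappa^{(k)}_Q$ is defined, and we set
$$\psi(\gamma)=\inf\{\mathrm{KL}(Q,P):Q\ll P,\ \kappa_Q^{(k)}\le\gamma\}.$$
The following is our main result.

**Theorem 5.** *Assume (C2), and let $\widetilde K$ be any estimator valid at level $\alpha_n\to0$.*

*(i) Suppose that every candidate with at most $k$ clusters is in situation (F) or (L). Then*
$$\liminf\frac{n\kappa_n^{(k)}}{\log(1/\alpha_n)}>1\ \Longrightarrow\ P(\widehat K>k)\to1,$$
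$$\limsup\frac{n\kappa_n^{(k)}}{\log(1/\alpha_n)}<1\ \Longrightarrow\ P(\widetilde K>k)\to0.$$

*(ii) For every fixed law and $\alpha_n=e^{-n\gamma}$ with $\gamma>0$,*
$$\limsup n^{-1}\log P(\widehat K\le k)\le-\psi(\gamma),\qquad \liminf n^{-1}\log P(\widetilde K\le k)\ge-\psi(\gamma-).$$

Since $\psi$ is monotone, the two bounds in (ii) agree for all but countably many $\gamma$.

**Remark 1.** The converse in (i) uses validity under only one law, with the true censoring distribution. It therefore binds even a statistician who is told that the data follow one of two fully specified distributions. The estimator $\widehat K$ reaches the same threshold without knowing the baselines, the censoring, or the form of the heterogeneity.

## 3. Examples

### 3.1 Two well-separated clusters

Let $X$ be uniform on $[0,1/4]\cup[3/4,1]$, with no censoring, and let $\mathcal B$ be a compact interval containing $0$ and $1$. Let $\mathfrak C_1$ be the trivial partition and $\mathfrak C_2$ the split at $1/2$. Under model 0 the hazard is $1$. Under model 1 it is $1$ on the left cluster and $e^x$ on the right. Model 1 thus has a common baseline and different coefficients, and only $\mathfrak C_2$ is correct.

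**Proposition 1.** *Consider a rule that selects $\mathfrak C_2$ exactly when $\ell_c(\mathfrak C_2)-\ell_c(\mathfrak C_1)>a_n$, where $a_n$ is any function of the explanatory variables and event counts. If it is consistent under model 0, then it selects $\mathfrak C_1$ with probability tending to one under model 1. Moreover, under model 1,*
$$\ell_{cc}(\mathfrak C_1)-\ell_{cc}(\mathfrak C_2)\ge n/48-o_p(n).$$

Normalized AIC and BIC therefore miss the true partition. The exclusion procedures of Ueki (2026) cannot repair this, because they never remove $K=1$. His simulations center the linear predictor within each cluster, which may explain why the effect did not appear there.

### 3.2 Clusters that K-means does not recover

Let $\mathcal L$ contain every nearest-center partition of the sample with at most $K_{\max}$ centers. Each cluster is an intersection of fewer than $K_{\max}$ half-spaces, so $m\le(n+1)^{(p+1)K_{\max}}$.

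Assume (C3). Suppose that each true cluster has at least $rK_0$ subjects, and that every subset containing at least a fraction $1/K_0$ of a true cluster is spread. By the pigeonhole principle, every candidate with fewer than $K_0$ clusters merges two true clusters at level $r$. Theorem 3 gives $P(\widehat K=K_0)\ge1-2\alpha$ once
$$r\min_{A\ne A'}\rho(A,A')^2\ge c''(p,B,\eta)\{K_{\max}\log n+\log(1/\alpha)\}.$$
No gaps in the distribution of the explanatory variables are needed.

### 3.3 Goodness of fit of a single Cox model

If $\mathcal L$ contains only the trivial partition, procedure 2 tests the ordinary proportional hazards model. It controls the level in finite samples under arbitrary conditionally independent censoring. Theorem 5 gives its optimality against every alternative covered by (F) or (L), including nonlinear and time-varying effects.

## 4. Discussion

Partial likelihoods from different partitions differ by the entropy of the cluster labels given the event times. Normalizing by counts ignores the dependence of the labels on time, and the resulting error is the prognostic information of the clusters. The harmonic correction estimates the required entropy. Comparisons on common risk sets avoid estimating it, which is why the exclusion procedures reach the parametric rate.

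Some questions remain. We do not claim that the dependence on $p$ in Theorem 3 is optimal. The criterion $\ell_H$ is as easy to compute as the Cox fits, but $W$ and $D$ involve nonconvex minimization. We have not studied their computation or numerical performance. The exact constants in Theorems 4 and 5 are proved for fixed lists, and tied event times are not covered.

## Supplementary Appendix

The letter $c$ denotes positive constants that may change between occurrences. We use three standard results.

**(A)** Suppose that a class of functions bounded by $1$ has $L^2$ covering numbers at most $(c/\varepsilon)^v$ under every probability measure. Then the expected supremum of its centered sums over $n$ independent variables is at most a constant times $\sqrt{vn}$. This follows by symmetrization and chaining and does not require identical distributions (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.14).

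**(B)** If a function $Z$ of independent variables has bounded differences $c_i$ with $\sum c_i^2\le1$, then $Ee^{s(Z-EZ)}\le e^{s^2/8}$ (McDiarmid, 1989).

**(C)** In the topology of setwise convergence, the sets $\{Q:\mathrm{KL}(Q,P)\le a\}$ are compact. The empirical law $\mathbb P_n$ satisfies $\limsup n^{-1}\log P(\mathbb P_n\in\Gamma)\le-\inf_{Q\in\Gamma}\mathrm{KL}(Q,P)$ for closed measurable $\Gamma$ (Dembo and Zeitouni, 1998, Theorem 6.2.10). A *neighborhood* below is an open set of laws specified by the probabilities of finitely many events.

### S1. Preliminary lemmas

Fix $\mathfrak C$. For a law of $(X,Y,\delta)$ and bounded $h$, define
$$\nu(dx,dt)=P(X\in dx,Y\in dt,\delta=1),\qquad s_C(h,t)=E[1\{X\in C,Y\ge t\}e^{h(X,t)}],$$
$$L(h)=\int\{h(x,t)-\log s_{C(x)}(h,t)\}\,d\nu,\qquad \bar L(h)=L(h)-L(0).$$
These integrals are finite because
$$P\{X\in C,\ s_C(0,Y)<u\}\le u.\tag{S.1}$$
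For the empirical law, $nL_{\mathbb P_n}(h)=\ell(h)+d\log n$.

Let $\pi^h_{C,t}$ be the law of $X$ given $\{X\in C,Y\ge t\}$, tilted by $e^{h(\cdot,t)}$. If a hazard exists, then $\nu=\sum_C\nu_{C,t}(dx)f_C(t)dt$, where $\nu_{C,t}$ has density $\lambda e^{-h}s_C(h,t)/f_C(t)$ with respect to $\pi^h_{C,t}$.

Among hazards $\lambda'=\lambda_C(t)e^{h}$, the expression in (2.3) is minimized, separately at each $t$, by $\lambda_C=f_C/s_C(h,\cdot)$. The minimum is
$$\kappa(h)=\sum_C\int\mathrm{KL}(\nu_{C,t},\pi^h_{C,t})f_C(t)\,dt=c_0+\mathrm{Ent}(\mathfrak C)-L(h),\tag{S.2}$$
where
$$c_0=\int\log(\lambda/f)\,d\nu\in(-\infty,\infty],\qquad \mathrm{Ent}(\mathfrak C)=-\sum_C\int f_C\log(f_C/f)\,dt.$$
For compact $\mathcal B$ we have $\kappa(\mathfrak C)=\min_\beta\kappa(h_\beta)$. We call the minimizing law, with the distribution of $(X,V)$ unchanged, the *projection*.

Put $F(t)=P(Y\le t,\delta=1)$. A *step function* is a function of a dyadic cube of some fixed level containing $x$ and of $\lceil JF(t)\rceil$, for some $J$. Every time interval differs from a union of these blocks by $f$-mass at most $2/J$. Step functions are therefore dense in $L^1$ and $L^2$ of any finite measure whose time marginal is a multiple of $f$.

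For a step function $h$, let $\widehat h$ use $j(t)$ in place of $\lceil JF(t)\rceil$. The two functions agree outside a set of times of $f$-mass at most
$$2(J+1)\Big\{\sup_t|N(t-)/n-F(t)|+1/n\Big\}.\tag{S.3}$$

**Lemma 1.** *If a hazard exists, the supremum of $\bar L$ over step functions is at least $\kappa(0)$, which may be infinite.*

*Proof.* This is a version of the Donsker–Varadhan formula. Let $\varrho=d\nu_{C,t}/d\pi^0_{C,t}$, and let $h_B$ be $\log\varrho$ truncated to $[-B,B]$. Since $e^{h_B}\le\varrho+e^{-B}$,
$$\bar L(h_B)\ge\int h_B\,d\nu-e^{-B}.$$
The negative part of $\log\varrho$ is $\nu$-integrable, so the right side tends to $\kappa(0)$.

On $\{|h|\le B\}$, the functional $\bar L$ is Lipschitz in $L^1(\nu+\nu^0)$, where $\nu^0=\sum_C\pi^0_{C,t}(dx)f_C(t)dt$. This measure has time marginal $2f$. Approximating $h_B$ by step functions bounded by $B$ completes the proof. ∎

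Fix $\mathfrak D$, $J$ and $B$. Let $\mathcal H$ consist of the functions that, for some division of time into at most $J$ intervals, are affine in $x$ and constant in $t$ on each product of an interval with a cell of $\mathfrak C\wedge\mathfrak D$, with coefficients bounded by $B$. Write $\|h\|$ for the largest absolute coefficient.

**Lemma 2.**

*(a) For every law $Q$ and $\varepsilon>0$, there is a neighborhood of $Q$ whose members $Q'$ satisfy $\sup_{\mathcal H}|\bar L_{Q'}-\bar L_Q|\le\varepsilon$ and $\sup_t|F_{Q'}-F_Q|\le\varepsilon$.*

*(b) For identically distributed subjects,*
$$E\sup\frac{|\ell(h')-\ell(h)-n\{L(h')-L(h)\}|}{\|h'-h\|}\le c\sqrt n.$$
*The supremum is over distinct $h,h'\in\mathcal H$ with the same time intervals, and $c$ does not depend on the law.*

*(c) For a fixed law, $L_{\mathbb P_n}(0)\to L(0)$ in probability.*

*Proof.* (a) Under any law, $\bar L$ is 2-Lipschitz in the supremum norm. We may therefore take $h$ constant in $x$ on each set $S$ of a sufficiently fine finite refinement of $\mathfrak C\wedge\mathfrak D$. By bracketing intervals with finitely many quantiles, we find a neighborhood on which $Q'$ and $Q$ differ by at most $\zeta$ on every event $\{X\in S,Y\in\mathcal I,\delta=e\}$, with $\mathcal I$ an interval and $e\in\{0,1\}$. Then $F$ and $\int h\,d\nu$ change by $O(\zeta)$.

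The remaining integrand in $\bar L$ is $\log\{s_C(h,t)/s_C(0,t)\}$, which is bounded. By (S.1), the times with $s_C(0,t)<\sqrt\zeta$ under $Q$ contribute $O(\sqrt\zeta)$ under either law. At other times the integrand changes by $O(\sqrt\zeta)$. There its $Q$-version has total variation $O(\log(1/\zeta))$, since on each interval it is a difference of logarithms of monotone functions. Changing the integrating measure thus contributes $O(\zeta\log(1/\zeta))$. Take $\zeta$ small.

(b) Differentiate along the segment from $h$ to $h'$. The ratio is at most $J$ times the supremum of
$$\Big|\sum_i\delta_i1\{Y_i\in\mathcal I\}\{v(X_i)-\widehat\mu_i\}-nE\big[\delta1\{Y\in\mathcal I\}\{v(X)-\mu(X,Y)\}\big]\Big|.$$
Here $\mathcal I$ is an interval, and $u,v$ are cellwise affine with $\|u\|\le B$ and $\|v\|\le1$. Also $\mu(x,t)=\int v\,d\pi^u_{C(x),t}$, and $\widehat\mu_i$ is the corresponding weighted mean over the risk set of subject $i$.

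If $\widehat\mu_i$ is replaced by $\mu(X_i,Y_i)$, the expected supremum is $O(\sqrt n)$ by (A). Indeed, the functions are interval indicators multiplied by bounded functions that are Lipschitz in a finite-dimensional parameter.

To bound the replacement error, let $r_i$ be the size of the risk set. Given subject $i$ and the membership of that set, the covariates of its other members are independent with law $\pi^0_{C(X_i),Y_i}$. Apply (A) to the numerator and denominator of $\widehat\mu_i$. The conditional mean of $\sup_{u,v}|\widehat\mu_i-\mu(X_i,Y_i)|$ is then at most $cr_i^{-1/2}$. Events in one cluster have distinct $r_i$, so $\sum_i\delta_ir_i^{-1/2}\le2|\mathfrak C|\sqrt n$.

(c) We have $L_{\mathbb P_n}(0)=-n^{-1}\sum_i\delta_i\log(r_i/n)$. Truncating $r_i/n$ below at $\zeta$ changes this by at most $|\mathfrak C|\zeta$, because the $r_i$ are distinct within clusters. By (S.1), truncating $s_C(0,t)$ changes $L(0)$ by at most the same amount. The truncated quantities converge by the Glivenko–Cantelli theorem and the law of large numbers. ∎

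**Lemma 3.** *For a fixed list, fix $\mathfrak D$ and $J$ in the definition of $\Pi$, and let $q$ be the number of coefficients. For every corresponding $g$ and every $\beta$,*
$$\log\mathrm{BF}(\beta)\ge\ell(h_\beta+g)-\ell(h_\beta)-q\log(1+n\|g\|^2)-c,$$
*where $c$ does not depend on $n$, $g$, $\beta$ or the data.*

*Proof.* Consider $g+u$ with $\|u\|\le n^{-1/2}$. This cube has volume $(2/\sqrt n)^q$. The Cauchy density on it is at least $[\sqrt n/\{3\pi(1+n\|g\|^2)\}]^q$.

The second derivative of $\ell$ in direction $u$ is minus a sum of at most $n$ variances, each at most $(p+1)^2/n$. By symmetry of the cube, the average of $\ell(h_\beta+g+u)$ is at least $\ell(h_\beta+g)-(p+1)^2/2$. Jensen's inequality gives the claim. ∎

**Lemma 4.** *Let the list be fixed and $\mathcal B$ compact. Suppose that $Q$ has a hazard and $\kappa_Q(\mathfrak C)>\gamma$. There is a neighborhood $O$ of $Q$ such that, for all large $n$, $\mathbb P_n\in O$ implies $D(\mathfrak C)>n\gamma+\log2$.*

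*Proof.* By Lemma 1 and (S.2), some step function $h$ and $\varepsilon>0$ satisfy
$$\bar L_Q(h)-\max_\beta\bar L_Q(h_\beta)>\gamma+4\varepsilon.$$
Choose $\mathcal H$ to contain every $h_\beta$ and every possible $\widehat h$. By Lemma 2(a) and (S.3), we can choose $O$ so that, for large $n$, $\mathbb P_n\in O$ implies
$$|\bar L_Q(\widehat h)-\bar L_Q(h)|\le\varepsilon,\qquad \sup_{\mathcal H}|\bar L_{\mathbb P_n}-\bar L_Q|\le\varepsilon.$$
Then $\ell(\widehat h)-\ell(h_\beta)>n(\gamma+\varepsilon)$ for all $\beta$. Lemma 3 with $g=\widehat h-h_\beta$ gives $D(\mathfrak C)\ge n(\gamma+\varepsilon)-O(\log n)$. ∎

### S2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Lemma 2(a), Lemma 2(c) and (S.2) give
$$n^{-1}\{\ell_c(\mathfrak C)+d\log n\}\to c_0+\mathrm{Ent}(\mathfrak C)-\kappa(\mathfrak C).\tag{S.4}$$
Also $n^{-1}\sum_Cd_C\log(n_C/n)\to\sum_C\log P(X\in C)\int f_C$. Adding these limits proves the first claim.

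For the second, put $U_r=\#\{j:z_j\ge r\}$, so that the harmonic term equals $\sum_rU_r/r$. Let $t_1<\dots<t_d$ be the event times and $q_C=f_C/f$. Given these times, the cluster labels are independent with probabilities $q_C(t_j)$.

For fixed $r$, the count $U_r$ is a sum of $r$-dependent indicators and has conditional variance $O(n)$. Its conditional mean differs from $\sum_j\sum_Cq_C(t_j)\{1-q_C(t_j)\}^r$ by at most
$$r+r^2\sum_{j<d}\sum_C|q_C(t_{j+1})-q_C(t_j)|.$$
This is $o_p(n)$. Indeed, if $\widetilde q$ is piecewise constant with finitely many jumps, the sum over $j$ is at most $2\sum_j|q_C-\widetilde q|(t_j)+O(1)$. Such functions are dense in $L^1(f)$. Hence
$$U_r/n\to\int\sum_Cq_C(1-q_C)^rf\,dt.$$
Since $\sum_jz_j\le|\mathfrak C|n$, we have $U_r/(nr)\le|\mathfrak C|/r^2$. We may therefore sum the limits over $r$. The identity $\sum_r(1-q)^r/r=-\log q$ shows that the harmonic term divided by $n$ tends to $\mathrm{Ent}(\mathfrak C)$. Subtract this from (S.4). ∎

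*Proof of Proposition 1.* In both models $\kappa(\mathfrak C_2)=0$ and $\mathrm{Ent}(\mathfrak C_2)=\log2-I(\mathfrak C_2)$. By (S.4),
$$n^{-1}\{\ell_c(\mathfrak C_2)-\ell_c(\mathfrak C_1)\}\to\log2-I(\mathfrak C_2)+\kappa(\mathfrak C_1).$$
Under model 0 this limit is $\log2$.

Under model 1, comparison with the single hazard $e^x$ gives
$$\kappa(\mathfrak C_1)\le\tfrac12E(e^X-1-X\mid X\le1/4)\le\tfrac12E(X^2\mid X\le1/4)=1/96.$$
The probability that $T>\log2$ is $1/2$ on the left and at most $1/4$ on the right. Pinsker's inequality gives $I(\mathfrak C_2)\ge2(1/8)^2=1/32$. The limit is thus at most $\log2-1/48$.

Consistency under model 0 forces $P(a_n/n>\log2-1/96)\to1$. Without censoring, $a_n$ has the same law in both models, so the rule fails under model 1. The last claim follows from Theorem 1. ∎

### S3. Proof of Theorem 2

Let $N_i(t)=\delta_i1\{Y_i\le t\}$ and $R_i(t)=1\{Y_i\ge t\}$. In a correct cluster $C$, with $w_i=e^{\beta_C^TX_i}$, the compensator of $N_i$ is $\int R_iw_i\,d\Lambda_C$ (Andersen et al., 1993, Chapter III). Therefore
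$$\xi_{ij}(\beta_C,t)=\int_0^t\frac{R_iR_j}{w_i+w_j}(w_j\,dN_i-w_i\,dN_j)$$
has compensator zero. Each $Z(\beta_C,\cdot)$ attached to $C$ is a bounded martingale.

Each $\xi_{ij}$ takes values in an interval of length one. The normalizations in (2.1) then give bounded differences across subjects with $\sum c_i^2\le1$. By (B) and Doob's inequality,
$$P\Big\{\sup_t|Z(\beta_C,t)|>w\Big\}\le2e^{-2w^2}.$$
A union bound shows that procedure 1 excludes $\mathfrak C$ with probability at most $\alpha/2$.

For procedure 2, fix $\mathfrak D$, $J$ and the coefficients of $g$. Then $g$ is bounded and predictable. On the risk set of a cluster, let $\pi_i(t)$ and $\pi_i^g(t)$ be the probabilities proportional to $w_i$ and $w_ie^{g(X_i,t)}$. The partial likelihood ratio $M(t)$ accumulated to time $t$ satisfies
$$dM(t)=M(t-)\sum_i\{\pi_i^g(t)/\pi_i(t)-1\}\,dN_i(t).$$
Within each cluster its compensator is proportional to $\sum_i(\pi_i^g-\pi_i)=0$. Thus $M$ is a bounded martingale with mean one. Fubini's theorem gives
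$$E\,\mathrm{BF}(\beta)=1\quad\text{at the true }\beta.\tag{S.5}$$
Since $D(\mathfrak C)\le\log\mathrm{BF}(\beta)$, Markov's inequality bounds the second exclusion probability by $\alpha/2$. ∎

### S4. Proof of Theorem 3

(i) As a function of the data of a pair, $\xi_{ij}(b,t)$ is built from interval indicators and the logistic transform of $b^T(X_i-X_j)$. These are VC-subgraph classes, so (A) applies with $v=c(p+1)$.

If $|G|\le|G'|$, the pairs in $G\times G'$ split into $|G'|$ matchings of size $|G|$. The pairs within $G$ split into at most $|G|$ matchings. The terms of a matching are independent, as in Hoeffding (1963). Applying (A) to each matching gives
$$E\sup_{b,t}|Z-EZ|\le c\sqrt{p+1}.$$
The supremum has the same bounded differences as $Z$. By (B) and a union bound, with probability at least $1-\alpha$, all candidates satisfy
$$|W(\mathfrak C)-\Delta(\mathfrak C)|\le c\sqrt{p+1}+\{\tfrac12\log(N_0/\alpha)\}^{1/2}.$$
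Since $\log(4N_0/\alpha)\le c\{p+\log(m/\alpha)\}$, part (i) follows.

(ii) Constants now depend on $p,B,\eta$. By part (i) and Theorem 2, it suffices to show that merging at level $r$ implies $\Delta(\mathfrak C)\ge c\sqrt r\,\rho(A,A')$.

Let $G\subseteq A$ and $G'\subseteq A'$ be the two pieces. Fix $b$, and write $\varepsilon\sqrt r$ for the largest $\sup_t|EZ(b,t)|$ attached to the merging cluster. We show that $\rho(A,A')\le c\varepsilon$. Condition (C3) bounds $\Lambda_A(\tau)$ and $\Lambda_{A'}(\tau)$ above, so $\rho$ is bounded and we may assume that $\varepsilon$ is small.

Put $y_i(t)=P(Y_i\ge t)$, and let $\Lambda_i$ be the true cumulative hazard of subject $i$. Then
$$E\xi_{ij}(b,t)=\int_0^t\frac{y_iy_j}{w_i+w_j}(w_j\,d\Lambda_i-w_i\,d\Lambda_j).\tag{S.6}$$
Let $\sigma$ be the logistic function and $X_{ij}=X_i-X_j$. For $i,j\in G$, this becomes
$$E\xi_{ij}(b,\tau)=\omega_{ij}\{\sigma(\beta_A^TX_{ij})-\sigma(b^TX_{ij})\},\qquad\omega_{ij}=\int_0^\tau y_iy_j\,d(\Lambda_i+\Lambda_j)\ge c.$$
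Write $b=\beta_A-su$ with $|u|=1$ and $s\ge0$. The product $u^TX_{ij}E\xi_{ij}(b,\tau)$ is nondecreasing in $s$, and is at least $cs(u^TX_{ij})^2$ for $s\le1$. Because $G$ is spread, $\sum_{i<j}(u^TX_{ij})^2\ge\eta|G|^2$.

The second statistic in (2.1) therefore gives $\min(1,s)\le c\varepsilon$. The same holds for $G'$. Since $\varepsilon$ is small,
$$|b-\beta_A|+|b-\beta_{A'}|\le c\varepsilon.\tag{S.7}$$

Now average (S.6) over $G\times G'$. The first statistic in (2.1) bounds this average by $\sqrt2\,\varepsilon$. Using (S.7), we obtain for all $t\le\tau$
$$\Big|\int_0^t\omega\,d(\Lambda_A-\Lambda_{A'})\Big|\le c\varepsilon,\qquad \omega=\frac1{|G||G'|}\sum_{i\in G,\,j\in G'}\frac{y_iy_jw_iw_j}{w_i+w_j}.$$
The function $\omega$ is nonincreasing and bounded away from zero on $[0,\tau]$. Integration by parts against $1/\omega$ gives $\sup_{t\le\tau}|\Lambda_A-\Lambda_{A'}|\le2c\varepsilon/\omega(\tau)$. Together with (S.7), this proves the claim.

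(iii) Join the $2M$ sets in pairs to form a partition $\mathfrak C^{0}$. For $1\le j\le M$, let $\mathfrak C^{j}$ split the $j$th pair. Take $\tau=1$ and no censoring. Under $Q_0$ all hazards equal $1$, and the true partition is $\mathfrak C^0$. Under $Q_j$ one set of the $j$th pair has hazard $1+\rho$ instead, and the true partition is $\mathfrak C^j$. The stated properties of the list hold, and
$$\mathrm{KL}(Q_j,Q_0)=r\{\log(1+\rho)-\rho/(1+\rho)\}\le r\rho^2/2.$$
For a successful rule, some $\mathfrak C^{j}$ with $j\ge1$ is selected with probability at most $\alpha/M$ under $Q_0$ and at least $3/4$ under $Q_j$. The data-processing inequality gives
$$r\rho^2/2\ge\tfrac34\log(M/\alpha)-\log2\ge\tfrac14\log(M/\alpha).\qquad∎$$

### S5. Proofs of Theorem 4 and Corollary 1

*Lower bound in Theorem 4.* In situation (F), apply Lemma 4 at the true law and use the law of large numbers.

In situation (L), put $h_n=h_{\beta_0}+\theta_na$. The $n$th law converges to the limit law in total variation, since their Kullback–Leibler divergence is $O(\theta_n^2)$. Let $\nu_n$ and $\nu$ be the respective event measures.

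For a probability $\pi$ and bounded $u$, the quantity $\log\int e^ud\pi-\int u\,d\pi$ lies within factors $e^{\pm2\sup|u|}$ of $\frac12\mathrm{Var}_\pi(u)$. By (S.2), uniformly over $h$ in a bounded set,
$$\kappa_n(h)\asymp\min_{(e_C)}\int\{h(x,t)-h_n(x,t)-e_{C(x)}(t)\}^2\,d\nu_n.\tag{S.8}$$
For $h=h_\beta$, the right side is a quadratic form in $(\theta_n,\beta-\beta_0)$. On the unit sphere the minimizing functions $e_C$ are uniformly bounded. The form therefore converges to that of the limit law, which is positive definite by (L). Hence
$$\kappa_n(h_\beta)\asymp\theta_n^2+|\beta-\beta_0|^2,\qquad \kappa_n(\mathfrak C)\asymp\theta_n^2.\tag{S.9}$$

Choose a step function $a_1$ for the limit law with $|a_1|\le\sup|a|$ and $\int(a-a_1)^2d\nu\le\varepsilon$. Put $h'=h_{\beta_0}+\theta_n\widehat a_1$. By (S.3), (S.8) and (S.9),
$$\kappa_n(h')\le\{c\varepsilon+o_p(1)\}\kappa_n(\mathfrak C),\qquad\|h'-h_\beta\|^2\le c\,\kappa_n(h_\beta),$$
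where $c$ does not depend on $\varepsilon$.

Write $z=n\kappa_n(h_\beta)$, and recall that $L(h')-L(h_\beta)=\kappa_n(h_\beta)-\kappa_n(h')$ under the $n$th law. Lemmas 2(b) and 3 give, uniformly in $\beta$,
$$\log\mathrm{BF}(\beta)\ge\{1-c\varepsilon-o_p(1)\}z-O_p(1)\sqrt z-q\log(1+cz)-O(1).$$
Since $z\ge n\kappa_n(\mathfrak C)\to\infty$ and $\varepsilon$ is arbitrary, $D(\mathfrak C)\ge\{1-o_p(1)\}n\kappa_n(\mathfrak C)$.

*Upper bound in Theorem 4.* Let $P'$ be the projection, with coefficients $\beta'$ and hazard $\lambda'$. Let $\mathrm{LR}$ be the likelihood ratio of the sample under the true law against $P'$. Its logarithm is a sum of $n$ independent copies of
$$\delta\log\frac{\lambda}{\lambda'}(Y\mid X)-\int_0^Y(\lambda-\lambda')(t\mid X)\,dt,$$
which has mean $\kappa_n(\mathfrak C)$. We claim that
$$\log\mathrm{LR}=\{1+o_p(1)\}n\kappa_n(\mathfrak C).\tag{S.10}$$

In (F) this is the law of large numbers. In (L), (S.9) gives $|\beta'-\beta_0|=O(\theta_n)$. The projected baseline is $\lambda_Cs_C(h_n,\cdot)/s_C(h_{\beta'},\cdot)$, so $\lambda'=\lambda e^{O(\theta_n)}$ uniformly. Each term is then bounded by $c\theta_n(1+\int_0^Y\lambda\,dt)$. The integral is stochastically at most a standard exponential variable. The variance of the sum is $O(n\theta_n^2)$, and Chebyshev's inequality proves (S.10).

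The partition $\mathfrak C$ is correct under $P'$. By (S.5), $E\{\mathrm{BF}(\beta')/\mathrm{LR}\}\le1$ under the true law. Thus $D(\mathfrak C)\le\log\mathrm{LR}+O_p(1)$, and (S.10) completes the proof. ∎

*Proof of Corollary 1.* By Theorem 4, candidates with $\kappa>0$ are excluded with probability tending to one. If $\kappa(\mathfrak C)=0$, the observed law equals its projection, so Theorem 2 shows that $\mathfrak C$ is retained with probability tending to one. If no candidate has $\kappa=0$, all are excluded with probability tending to one, and Theorem 1 applies to the maximizer of $\ell_H$. ∎

### S6. Proof of Theorem 5

(i) The first implication follows from Theorem 4, because the list is finite.

For the second, take a candidate attaining $\kappa_n^{(k)}$, with projection $P'$. Validity gives $P'(\widetilde K>k)\le\alpha_n$. As in Stein's lemma,
$$P(\widetilde K>k)\le P\{\log\mathrm{LR}>(1-\varepsilon)\log(1/\alpha_n)\}+\alpha_n^{\varepsilon}.\tag{S.11}$$
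For small $\varepsilon>0$, both terms tend to zero by (S.10).

(ii) Let $a<\psi(\gamma)$. Every $Q$ with $\mathrm{KL}(Q,P)\le a$ has $\kappa_Q^{(k)}>\gamma$. By Lemma 4, it has a neighborhood such that, for large $n$, all candidates with at most $k$ clusters are excluded whenever $\mathbb P_n$ lies in it.

By (C), finitely many of these neighborhoods cover $\{Q:\mathrm{KL}(Q,P)\le a\}$. The complement $\Gamma$ of their union is closed and measurable, and $\mathrm{KL}(\cdot,P)>a$ on $\Gamma$. For large $n$, $\widehat K\le k$ implies $\mathbb P_n\in\Gamma$. Result (C) gives
$$\limsup n^{-1}\log P(\widehat K\le k)\le-a.$$
Letting $a\uparrow\psi(\gamma)$ proves the first bound.

For the second, take $Q$ with $\mathrm{KL}(Q,P)<\infty$ and $\kappa_Q^{(k)}<\gamma$. Under $Q$, the log-likelihood ratio against its projection is $n\kappa_Q^{(k)}+o_p(n)$. Inequality (S.11), applied under $Q$, gives $Q(\widetilde K\le k)\to1$. Another change of measure yields
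$$P(\widetilde K\le k)\ge e^{-n\{\mathrm{KL}(Q,P)+\varepsilon\}}\,Q\Big\{\widetilde K\le k,\ \frac1n\log\frac{dQ^n}{dP^n}\le\mathrm{KL}(Q,P)+\varepsilon\Big\}.$$
The last probability tends to one. Let $\varepsilon\downarrow0$, and note that the infimum of $\mathrm{KL}(Q,P)$ over these $Q$ is $\psi(\gamma-)$. ∎

## References

Andersen, P. K., Ø. Borgan, R. D. Gill, and N. Keiding (1993). *Statistical Models Based on Counting Processes*. Springer.

Battey, H. and N. Reid (2026). Induced replication and the assessment of models. arXiv:2603.27718.

Coron, J.-S. (1999). On the security of random sources. In *Public Key Cryptography*, Lecture Notes in Computer Science 1560, 29–42.

Corradin, R., L. E. Nieto-Barajas, and B. Nipoti (2022). Optimal stratification of survival data via Bayesian nonparametric mixtures. *Econometrics and Statistics 22*, 17–38.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society Series B 34*, 187–220.

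Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). Springer.

Frick, K., A. Munk, and H. Sieling (2014). Multiscale change point inference. *Journal of the Royal Statistical Society Series B 76*, 495–580.

Gehan, E. A. (1965). A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika 52*, 203–223.

Hájek, J. (1974). Asymptotic sufficiency of the vector of ranks in the Bahadur sense. *The Annals of Statistics 2*, 75–83.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*, 13–30.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *The Annals of Mathematical Statistics 36*, 369–401.

Inglot, T. and T. Ledwina (1996). Asymptotic optimality of data-driven Neyman's tests for uniformity. *The Annals of Statistics 24*, 1982–2019.

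Katahira, K. (2023). Evaluating the predictive performance of subtyping: A criterion for cluster mean-based prediction. *Statistics in Medicine 42*, 1045–1065.

Kraus, D. (2007). Data-driven smooth tests of the proportional hazards assumption. *Lifetime Data Analysis 13*, 1–16.

Li, R., J.-J. Ren, G. Yang, and Y. Yu (2017). Asymptotic behavior of Cox's partial likelihood and its application to variable selection. *Statistica Sinica 28*, 2713–2731.

Lin, D. Y., L. J. Wei, and Z. Ying (1993). Checking the Cox model with cumulative sums of martingale-based residuals. *Biometrika 80*, 557–572.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Merhav, N., M. Gutman, and J. Ziv (1989). On the estimation of the order of a Markov chain and universal data compression. *IEEE Transactions on Information Theory 35*, 1014–1019.

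Ozaki, R. and Y. Ninomiya (2022). Information criteria for detecting change-points in the Cox proportional hazards model. arXiv:2203.15973.

Ross, B. C. (2014). Mutual information between discrete and continuous data sets. *PLoS ONE 9*, e87357.

Sun, M. W. and R. Tibshirani (2022). Confidence intervals for the Cox model test error from cross-validation. arXiv:2201.10770.

ter Schure, J., M. F. Pérez-Ortiz, A. Ly, and P. Grünwald (2024). The anytime-valid logrank test: Error control under continuous monitoring with unlimited horizon. *The New England Journal of Statistics in Data Science 2*, 190–214.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences 72*, 20–22.

Tusnády, G. (1977). On asymptotically optimal tests. *The Annals of Statistics 5*, 385–393.

Ueki, M. (2026). Out-of-cluster prediction for model selection in regression with unsupervised clustering. *Statistica Sinica*, accepted. doi:10.5705/ss.202025.0466.

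van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Volinsky, C. T. and A. E. Raftery (2000). Bayesian information criterion for censored survival models. *Biometrics 56*, 256–262.

Wasserman, L., A. Ramdas, and S. Balakrishnan (2020). Universal inference. *Proceedings of the National Academy of Sciences 117*, 16880–16890.
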